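\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Updating Probabilities without Postulating an Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the continuous, coherent and coordinate invariant updating rules on finite spaces that treat independent systems consistently. No ranking, locality or differentiability is assumed. Consistency for systems known to be independent holds exactly for an explicit class of mixtures of R\'enyi entropies. Consistency of marginals holds exactly for the rules that average Gibbs distributions over a fixed law of temperatures. The only rule in both classes is Maximum relative Entropy (ME). The logarithmic entropy is thus selected without empirical input and without an axiom that forbids correlations.
\end{abstract}

\section{Introduction}

Shore and Johnson \cite{SJ} proposed to justify an updating method by its consistency, above all in the treatment of independent systems. In their formulation, two systems with independent priors and separate constraints must have the product of the separate posteriors as their joint posterior. This \emph{product requirement} leads to the logarithmic entropy; see also \cite{Skilling,PV,Csiszar,Caticha21}. It does so by forbidding correlations, and Karbelkar \cite{Karbelkar} and Uffink \cite{Uffink} objected that consistency does not demand so much.

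Caticha and Giffin \cite{CG} adopted a weaker axiom, which concerns only systems that are known to be independent. They postulate a ranking by an entropy, reduce it to $\int q\,\Phi(p/q)$ by locality and coordinate invariance, and differentiate $\Phi$ to arrive at the one-parameter family of $\eta$-entropies. They then argue that $\eta$ is universal and take the value $\eta=0$ from the success of thermodynamics. Later treatments reach $\eta=0$ through the law of large numbers \cite{Caticha08} or through invariance under reweighting \cite{Tresor}. These arguments all use locality, and so does Csisz\'ar's proof that a variational principle exists \cite{Csiszar}. Most recently Jizba and Korbel \cite{JK26}, continuing \cite{JK19}, split the product requirement into consistency of the marginals and a preference for the uncorrelated coupling. They conclude that only the second part singles out the logarithm, so that consistency alone leaves the question open.

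We strengthen the result of \cite{CG} in two directions. First, we remove the ranking, the locality axiom and all differentiability. Theorem 1 shows that the weak independence axiom itself forces the existence of an entropy, and it lists exactly the entropies that occur. Putting locality back gives the $\eta$-entropies and one further family that was missed in \cite{CG}.

Second, we remove the appeal to experiment. By Theorem 1 this requires some further axiom, and marginal consistency turns out to be enough. Theorem 2 lists exactly the marginally consistent rules, and Theorem 3 shows that the two lists have only ME in common. Each of the two axioms, taken alone, tolerates correlated posteriors.

Several ideas are borrowed. Mu, Pomatto, Strack and Tamuz \cite{MPST21} proved that additive numerical divergences obeying data processing are mixtures of R\'enyi divergences. In Theorem 1 no numerical function, and not even an order, is given. P\'olya's theorem is used much as in Turgut's work on catalysis \cite{Turgut}. The limit of one non-convex term in a quasi-convex sum goes back to Debreu and Koopmans \cite{DK}, and conditions resembling our admissibility arise for conditional entropies in \cite{RHT}. The closest relative of Theorem 2 is due to Sandomirskiy, Sung, Tamuz and Wincelberg \cite{SSTW}, who derive mixtures of logit rules from marginal consistency. We follow them in exploiting exchangeable copies. In their setting the payoffs in the exponent are given and are assumed to add over subsystems; here they must be constructed from the updating rule.

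\section{Updating without a ranking}

Sample spaces $X$ are finite, with at least two states, and priors $q$ are strictly positive. A \emph{constraint} is a set $C$ of distributions that is defined by finitely many linear equations and non-strict linear inequalities and contains a positive distribution. Known expected values and bounds on them are of this kind. An \emph{updating rule} assigns a posterior $U(q,C)\in C$ to every $X$, $q$ and $C$. The posterior may have zeros. We write $y=p/q$ and $g\cdot p=\sum_x g(x)p(x)$, and $e_x$ is the unit mass at $x$.

\medskip
\noindent\textbf{Axiom A: Coherence and continuity.} \emph{Discarding rejected candidates has no effect, and small changes of information have small effects.}

\noindent If $U(q,C)\in C'\subset C$, then $U(q,C')=U(q,C)$. If constraints $C_n$ converge to a constraint $C$ in the Hausdorff metric, then $U(q,C_n)\to U(q,C)$. Any continuous entropy with a unique maximizer on each constraint gives such a rule, but the axiom mentions no ranking.

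\medskip
\noindent\textbf{Axiom B: Coordinate invariance.} \emph{Renaming or subdividing the states does not alter an inference.}

\noindent Let $T$ map $X$ onto $X'$, and let $Tp$ be the image of a distribution $p$. For every constraint $C$ on $X'$ we require
\[
T\,U(q,\{p:Tp\in C\})=U(Tq,C).
\]
This is the finite form of Axiom 2 of \cite{CG}, with the states regarded as cells in a continuum.

\medskip
In place of the gradient of an entropy we use the following notion. A \emph{direction} is a vector $v$ with $\sum_x v(x)=0$. It is \emph{improving} at a positive $p$ if $U(q,[p,p+tv])\neq p$ for some $t>0$ that is allowed, meaning that $p+tv$ is a distribution. Let $I(p)$ be the set of improving directions; the prior is understood.

\medskip
\noindent\textbf{Lemma 1.} \emph{Assume Axioms A and B, and let $p$ be positive.}
\begin{enumerate}
\item[(a)] \emph{If $v\in I(p)$, then $U(q,[p,p+tv])\neq p$ for every allowed $t>0$. If $p\in C$ and $U(q,C)\ne p$, then $U(q,C)-p\in I(p)$.}
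\item[(b)] \emph{The set of pairs $(p,v)$ with $v\in I(p)$ is open.}
\item[(c)] \emph{$I(p)$ is a convex cone that does not contain $0$.}
\item[(d)] \emph{If $y(a)<y(b)$, then $e_a-e_b\in I(p)$.}
\item[(e)] \emph{$I(q)$ is empty. Hence $U(q,C)=q$ whenever $q\in C$.}
\end{enumerate}

\subsubsection*{Proof}

(a) By Axiom A the values $t\ge0$ with $U(q,[p,p+tv])=p$ form a closed interval $[0,t_*]$. Suppose $t_*$ is positive and is not the largest allowed value. For $t$ slightly above $t_*$ the posterior is near $p$, so it lies in $[p,p+t_*v]$, and by coherence it equals $p$. This contradicts the definition of $t_*$. The second assertion is coherence for the segment from $p$ to $U(q,C)$.

(b) Take $t$ so small that $p+tv$ is positive, and use (a) and continuity.

(c) We first show that $v$ and $-v$ cannot both be improving. For small $t$ let $m=U(q,[p-tv,p+tv])$. If $m=p$, neither is improving. Otherwise we may assume $m=p+sv$ with $s>0$. Suppose that $m'=U(q,[p-tv,p])$ differs from $p$. Then $m'$ is selected from $[m',p]$, and by (a) also from $[m',m]$. But coherence selects $m$ from the latter segment. Hence $-v\notin I(p)$.

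Next we show that $I(p)$ lies in an open half-space. Take a small cube of positive distributions centered at $p$. For a unit direction $n$ let $C_n$ be the half of the cube on which $n\cdot(p'-p)\ge0$. The map $F(n)=U(q,C_n)-p$ is continuous and $n\cdot F(n)\geq0$. If $F$ never vanished, $F/|F|$ would be homotopic to the identity of the sphere, and therefore onto. By (a) every nonzero direction would be improving, which we have just excluded. So $U(q,C_n)=p$ for some $n$, and coherence gives $n\cdot v<0$ for all $v\in I(p)$. In particular, a sum of improving directions is never zero.

Finally let $v_1,v_2\in I(p)$ and suppose that $v=v_1+v_2\notin I(p)$. Put $p'=p+tv$ with $t>0$ small. Then $p$ is selected from $[p,p']$, so $-v\in I(p')$. By (b) also $v_1,v_2\in I(p')$. These three directions sum to zero, a contradiction.

(d) This is a symmetry argument of the kind used in \cite{HvF}. Constrain the probabilities outside $\{a,b\}$ to equal those of $p$. Put $\bar q=q(a)+q(b)$ and $\bar p=p(a)+p(b)$. Let $F(s)$ be the posterior probability of $a$ when the prior on $(a,b)$ is $(s,\bar q-s)$. Replace $\{a,b\}$ by three states with priors $s$, $t$, $\bar q-s-t$, and apply Axiom B to the maps of these states onto $\{a,b\}$. This gives $F(s+t)=F(s)+F(t)$ and $F(s)+F(\bar q-s)=\bar p$. A non-negative additive function is linear, so $F(s)=s\bar p/\bar q$. Thus the posterior has equal ratios at $a$ and $b$. It differs from $p$ by a positive multiple of $e_a-e_b$, and (a) applies.

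(e) If $v\in I(q)$, then $v\in I(p)$ at $p=q+tv$ for small $t>0$. But $q-p$ is a positive combination of vectors $e_a-e_b$ with $y(a)<1<y(b)$. So $-v\in I(p)$ as well, contrary to (c). \hfill$\square$

\section{Two independence axioms}

Consider a system with prior $q$ and constraint $C$. Place beside it a \emph{spectator}: a second system with prior $r$, whose posterior is completely prescribed to be a positive distribution $w$. The joint prior is $q\otimes r$. There are two ways to state the joint constraint,
\[
C\otimes w=\{p\otimes w:p\in C\},\qquad C*w=\{P:P_1\in C,\ P_2=w\},
\]
where $P_1$ and $P_2$ are the marginals of $P$. Each gives a consistency requirement, imposed for all $q,C,r,w$.

\medskip
\noindent\textbf{Axiom K: Known independence.} \emph{A spectator that is known to remain independent may be ignored.}

\noindent That is, $U(q\otimes r,C\otimes w)=U(q,C)\otimes w$. This is the new Axiom 3 of \cite{CG} in the special case where one subsystem is fully determined.

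\medskip
\noindent\textbf{Axiom M: Marginal consistency.} \emph{Including a spectator does not change what is inferred about the system alone.}

\noindent That is, the first marginal of $U(q\otimes r,C*w)$ is $U(q,C)$. The joint posterior may be correlated. This is a special case of the condition called MC in \cite{JK26}.

\medskip
For a coherent rule the product requirement implies both axioms.

\subsection{Consistency for systems known to be independent}

Let $\|y\|_\alpha=(\sum_x q\,y^\alpha)^{1/\alpha}$ be the power mean. For $\alpha=0,\infty,-\infty$ it is the geometric mean, the maximum and the minimum, and it vanishes when $\alpha\le0$ and $y$ has a zero. For $\eta\in[-\infty,\infty]$ put
\[
R_\eta[p,q]=c(\eta)\log\|y\|_{\eta+1},\qquad c(\eta)=\frac{1+|\eta|}{\eta},\qquad c(\pm\infty)=\pm1,
\]
with the limiting value $R_0=\sum_x p\log y$. These are rescaled R\'enyi divergences, and they are non-negative. For finite $\eta$ the $\eta$-entropy of \cite{CG} is a decreasing function of $R_\eta$. For a probability measure $\mu$ on $[-\infty,\infty]$ put
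\[
D_\mu[p,q]=\int R_\eta[p,q]\,d\mu(\eta).
\]
Call $\mu$ \emph{admissible} if $\mu(\mathbb R)>0$ and one of the following holds:
\begin{enumerate}
\item[(I)] $\mu$ is carried by $[-\infty,0]$;
\item[(II)] the restriction of $\mu$ to $[0,\infty]$ is a single atom at some $\eta_*>0$, and
\begin{equation}
\int_{[-\infty,0)}|c|\,d\mu\ \le\ W:=c(\eta_*)\,\mu(\{\eta_*\}). \label{adm}
\end{equation}
\end{enumerate}

\noindent\textbf{Theorem 1.} \emph{For admissible $\mu$ the entropy $-D_\mu[\,\cdot\,,q]$ has a unique maximizer $U_\mu(q,C)$ on every constraint. A rule obeys Axioms A, B and K if and only if it is $U_\mu$ for an admissible $\mu$. The measure $\mu$ is unique.}

\subsubsection*{Proof}

\emph{Step 1: Admissible measures give rules.} The function $R_\eta$ is jointly continuous in $(\eta,p)$ when $p$ is positive, and for all $p$ when $\eta\ge-1/2$. For any $\mu$, Fatou's lemma shows that $D_\mu$ is lower semicontinuous. If $p_n\to p$, then $p_n\ge(1-\epsilon_n)p$ with $\epsilon_n\to0$, and so $R_\eta[p_n,q]\le R_\eta[p,q]-3\log(1-\epsilon_n)$ for $\eta\le-1/2$. Hence $D_\mu$ is a continuous map from the simplex to $[0,\infty]$, finite at positive $p$.

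The mean $\|y\|_\alpha$ is convex in $p$ for $\alpha>1$ and concave for $\alpha<1$. For finite $\alpha\ne1$ this is strict between distinct distributions at which the mean is nonzero. In case (I) it follows that $D_\mu$ is strictly convex where it is finite. In case (II),
\[
e^{D_\mu/W}=\frac{\|y\|_{\eta_*+1}}{G},\qquad G=\exp\Big(\frac1W\int_{[-\infty,0)}|c(\eta)|\log\|y\|_{\eta+1}\,d\mu\Big).
\]
By (\ref{adm}), $G$ is a weighted geometric mean of concave functions, with any remaining weight placed on the constant $1$. So $G$ is concave, while the numerator is convex. Since $\mu(\mathbb R)>0$, one of the two is strictly so on $\{D_\mu<\infty\}$. In both cases the midpoint of two distinct distributions with the same finite value of $D_\mu$ has a smaller value. The minimizer is therefore unique, and Axiom A follows from continuity and compactness.

Jensen's inequality gives $R_\eta[Tp,Tq]\le R_\eta[p,q]$, with equality when $y$ is constant on the fibers of $T$. So the minimizer on $X'$, lifted to $X$ in this way, is the minimizer on $X$. This is Axiom B. Axiom K holds because $R_\eta$ is additive over products.

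\medskip
\emph{Step 2: A suitable spectator.} Call $p$ \emph{generic} if it is positive and the ratios $y(x)$ are distinct. Let $x_-$ and $x_+$ be the states of least and greatest ratio. The derivative of $R_\eta$ at $p$ in a direction $v$ is
\begin{equation}
\varphi_{p,v}(\eta)=c(\eta)\,\frac{\sum_x v\,y^\eta}{Z(\eta)},\qquad Z(\eta)=\sum_x p\,y^\eta. \label{phi}
\end{equation}
Its values at $0$, $\infty$, $-\infty$ are $\sum v\log y$, $v(x_+)/p(x_+)$ and $-v(x_-)/p(x_-)$. It is jointly continuous in $\eta\in[-\infty,\infty]$ and generic $p$. Thus $D_\mu$ has derivative $\ell_p(v)=\int\varphi_{p,v}\,d\mu$. This functional is nonzero, since $\varphi_{p,v}>0$ for $v=e_{x_+}-e_{x_-}$.

Now let $U$ obey Axioms A, B and K. We claim:
\begin{equation}
\text{if $p$ is generic and $\varphi_{p,v}>0$ on $[-\infty,\infty]$, then $v\notin I(p)$.}\label{claim}
\end{equation}

Put $t_x=\log y(x)$ and $h(t)=\sum_{x:\,t_x>t}v(x)$. This step function vanishes outside $[t_{x_-},t_{x_+})$. Its first and last steps have the positive values $-v(x_-)$ and $v(x_+)$. For every real $\eta$,
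\[
\int h(t)e^{\eta t}\,dt=\frac{Z(\eta)}{1+|\eta|}\,\varphi_{p,v}(\eta)>0 .
\]
Let $h_\epsilon\le h$ take on each cell $[k\epsilon,(k+1)\epsilon)$ the value $c_k$ equal to the minimum of $h$ on that cell. For small $\epsilon$ its transform is also positive. To see this, let $3b$ be the least gap between the $t_x$, and take $\epsilon<b$. Then $h_\epsilon=v(x_+)$ on $[t_{x_+}-2b,t_{x_+}-b]$, and $h_\epsilon\ge0$ to the right of this interval. For $\eta>0$ we get
\[
\eta\,e^{-\eta(t_{x_+}-2b)}\int h_\epsilon(t) e^{\eta t}dt\ \ge\ v(x_+)(e^{\eta b}-1)-\max|h| .
\]
This is positive beyond a threshold that does not depend on $\epsilon$. Large negative $\eta$ are treated in the same way. On the remaining compact range of $\eta$ the transforms converge uniformly as $\epsilon\to0$.

Fix such an $\epsilon$, chosen so that no nonzero difference $t_x-t_{x'}$ is an integer multiple of it. The transform of $h_\epsilon$ equals $f(e^{\eta\epsilon})\int_0^\epsilon e^{\eta t}dt$ with $f(z)=\sum_k c_kz^k$. So the Laurent polynomial $f$ is positive on $(0,\infty)$. P\'olya's theorem \cite[Theorem 56]{HLP} says that for such an $f$ all coefficients of $(1+z)^Nf(z)$ are non-negative when $N$ is large. Take the spectator with states $j=0,\dots,N$ and
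\[
w(j)=2^{-N}\binom Nj,\qquad r(j)\propto w(j)e^{-j\epsilon}.
\]
Then $p\otimes w$ is generic, and its log-ratio is $t_x+j\epsilon$ up to a constant. For every $t$,
\[
\sum_{(x,j):\,t_x+j\epsilon>t}v(x)w(j)=\sum_j w(j)h(t-j\epsilon)\ge\sum_j w(j)h_\epsilon(t-j\epsilon)\ge0 .
\]
List the joint states by increasing ratio and sum by parts. This writes $-v\otimes w$ as $\sum_i T_i(e_i-e_{i+1})$, where the $T_i$ are the non-negative tail sums just displayed and are not all zero. By Lemma 1(c,d), $-v\otimes w\in I(p\otimes w)$. If $v$ were improving, Axiom K would also give $v\otimes w\in I(p\otimes w)$, contrary to Lemma 1(c). This proves (\ref{claim}).

\medskip
\emph{Step 3: An entropy exists.} Consider all finite sums $\sum_i\varphi_{p_i,v_i}$, where each $p_i$ is generic, on its own space with its own prior, and $v_i\in I(p_i)$. They form a convex cone in $C[-\infty,\infty]$.

Suppose one of these sums is strictly positive. By Lemma 1(b) we may perturb the $p_i$ so that, in addition, $P=\bigotimes_i p_i$ is generic. By Axioms K and B, replacing the $i$-th factor of $P$ by $v_i$ gives an improving direction at $P$. The sum $V$ of these directions is improving by Lemma 1(c). Additivity of $R_\eta$ gives $\varphi_{P,V}=\sum_i\varphi_{p_i,v_i}>0$, which contradicts (\ref{claim}).

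So the cone misses the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems give a single probability measure $\mu$ such that $\ell_p\le0$ on $I(p)$ for every prior and every generic $p$. Since $I(p)$ is open and $\ell_p\neq0$, in fact $\ell_p<0$ on $I(p)$. Taking four states and $v=e_a-e_b$ for the two middle ratios, we have $\varphi_{p,v}(\pm\infty)=0$, and therefore $\mu(\mathbb R)>0$.

Let $p\in C$ be positive and suppose $m=U(q,C)\neq p$. The direction $m-p$ is improving at every point of $[p,m)$. Given a compact subsegment, it is also improving along all nearby parallel segments. Such a segment that starts at a generic point has only finitely many non-generic points, so $D_\mu$ is non-increasing along it. By continuity $D_\mu$ is non-increasing from $p$ to $m$.

Positive distributions are dense in $C$, so $U(q,C)$ minimizes $D_\mu$ on $C$. Taking $C$ to be a segment, we also see that $D_\mu$ is quasi-convex on positive distributions.

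\medskip
\emph{Step 4: The measure is admissible.} We use two limits on three states. Recall that a pointwise limit of quasi-convex functions is quasi-convex.

Take nonzero reals $s_1<s_2$ that are not atoms of $\mu$. They cut $[-\infty,\infty]$ into intervals $E_1,E_2,E_3$; say $0\in E_i$. Choose $a_j$ with $a_i=0$ such that $a_j+j\eta$ is the largest of the three affine functions exactly on $E_j$. Then $a_j<0$ for $j\ne i$. For large $L$ let
\[
q(j)\propto e^{L(a_j-j)},\qquad p(j)=u_je^{La_j}\quad(j\ne i),
\]
with $p(i)\to1$ fixed by normalization. Here $p$ is affine in the two positive parameters $u_j$. The weights $\omega_\eta(j)=p(j)y(j)^\eta/Z(\eta)$ tend to the indicator of $\eta\in E_j$. By (\ref{phi}), for $j\neq i$,
\[
u_j\frac{\partial R_\eta}{\partial u_j}=c(\eta)\Big[\omega_\eta(j)-\frac{p(j)}{p(i)}\,\omega_\eta(i)\Big].
\]
Outside a small interval around $\eta=0$ this is bounded and tends to $c(\eta)1_{E_j}(\eta)$. Inside that interval the mean value theorem bounds it by
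\[
(1+|\eta|)\,\Big|\log\frac{y(j)}{y(i)}\Big|\,\max\Big\{\omega_\eta(j),\frac{p(j)}{p(i)}\Big\},
\]
which is $O(L)$ times an exponentially small factor. The bounds are locally uniform in $u$. Integrating in $\eta$ and $u$ gives
\begin{equation}
D_\mu(u)-D_\mu(1,1)\ \longrightarrow\ \sum_{j\ne i}W_j\log u_j,\qquad W_j=\int_{E_j}c\,d\mu. \label{limit}
\end{equation}
Suppose the two coefficients $W_j,W_k$ are nonzero. Along the line $u_j=1+t/W_j$, $u_k=1-t/W_k$ the limit is $-\frac12(1/W_j+1/W_k)t^2+O(t^3)$. Quasi-convexity therefore requires $1/W_j+1/W_k\le0$.

With $0<s_1<s_2$ this shows that the support of $\mu$ has at most one point in $(0,\infty]$. If it has none we are in case (I). If it has a point $\eta_*$, take $s_1<0<s_2<\eta_*$ and let $s_1\uparrow0$. This gives (\ref{adm}).

It remains to exclude an atom at $0$ when $\eta_*$ is present. Fix $b>2+1/\eta_*$ and take
\[
q(2)=e^{-L},\quad q(3)=e^{-bL},\qquad p(2)=s/L,\quad p(3)=ue^{-L},
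\]
with the remaining mass on state 1. Then $R_0\to s$. State 3 dominates the mean of order $\eta_*+1$, so $\log\|y\|_{\eta_*+1}=\log u+o(1)$ up to a constant depending only on $L$. For $\eta<0$ we have $y(1)\le\|y\|_{\eta+1}\le1$ and $y(1)\to1$, so by (\ref{adm}) these orders contribute $o(1)$. Up to constants the limit of $D_\mu$ is $\mu(\{0\})s+W\log u$. If $\mu(\{0\})>0$, this has a strict maximum at $t=0$ on the line $u=1+t$, $s=1-Wt/\mu(\{0\})$. That is impossible. Hence $\mu$ is admissible, and $U=U_\mu$ by Steps 1 and 3.

\medskip
\emph{Step 5: Uniqueness.} For any admissible $\mu$ and generic $p$, the rule $U_\mu$ has
\begin{equation}
I(p)=\{v:\ell_p(v)<0\}. \label{half}
\end{equation}
Indeed, a direction of descent is improving. Conversely $\ell_p\le0$ on $I(p)$ by quasi-convexity, and the inequality is strict by openness.

If $U_\mu=U_{\mu'}$, it follows that $\ell_p=\lambda(q,p)\ell'_p$ with $\lambda(q,p)>0$. When $p\otimes w$ is generic, additivity shows that $\lambda$ has the same value at $p$, at $p\otimes w$ and at $w$. For any two generic distributions a common $w$ can be found, so $\lambda$ is a constant. Integrating from $q$ gives $D_\mu=\lambda D_{\mu'}$. By (\ref{limit}), $\mu=\lambda\mu'$ away from $0$. Since $R_0\not\equiv0$, this also holds at $0$, and the total masses give $\lambda=1$. \hfill$\square$

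\subsection{Consistency for marginals}

For a function $g$ on $X$ let $\Gamma(g)=qe^{g}/\sum_x qe^{g}$ be its Gibbs distribution. For a probability measure $\pi$ on $(0,\infty)$ put
\[
\Psi(g)=\int\frac1\beta\log\Big(\sum_x qe^{\beta g}\Big)d\pi(\beta),\qquad p_g=\int\Gamma(\beta g)\,d\pi(\beta),
\]
and define an entropy by
\[
S^\pi[p,q]=\inf_g\,\{\Psi(g)-g\cdot p\}.
\]
The distributions $p_g$ are those of superstatistics \cite{BC}, with each Gibbs factor normalized before averaging. The functionals $\Psi$ are among the monotone additive statistics of \cite{MPST24}. When $\pi$ is a point mass, $S^\pi$ is a positive multiple of the logarithmic entropy $-R_0$.

\medskip
\noindent\textbf{Theorem 2.} \emph{The entropy $S^\pi[\,\cdot\,,q]$ has a unique maximizer $U^\pi(q,C)$ on every constraint. It is the distribution $p_g\in C$ for which}
\begin{equation}
g\cdot(p'-p_g)\ge0\quad\text{for all }p'\in C. \label{kkt}
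\end{equation}
\emph{A rule obeys Axioms A, B and M if and only if it is $U^\pi$ for some $\pi$. The measure $\pi$ is unique up to a rescaling of $\beta$.}

\subsubsection*{Proof}

\emph{Step 1: Every $\pi$ gives a rule.} The function $\Psi$ lies between $\min g$ and $\max g$. It is $C^1$ with gradient $p_g$, and it is strictly convex modulo constants. In particular $p_g$ determines $g$ up to a constant. Also $\Psi(tg)/t\to\max g$ as $t\to\infty$. Since $C$ contains a positive distribution, the concave function
\[
F_C(g)=\min_{p'\in C}g\cdot p'-\Psi(g)
\]
tends to $-\infty$ in every non-constant direction. It thus has a maximizer $g$, unique modulo constants. Stationarity says that $p_g\in C$ and that (\ref{kkt}) holds. Whenever these conditions hold, every $p'\in C$ satisfies
\[
S^\pi[p',q]\le\Psi(g)-g\cdot p'\le\Psi(g)-g\cdot p_g=S^\pi[p_g,q].
\]
The first inequality is strict unless $p'=p_g$. This proves the description of $U^\pi$. Taking $C=\{p\}$ shows that every positive $p$ is some $p_g$.

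Coherence is clear. If $C_n\to C$, the concave functions $F_{C_n}$ converge to $F_C$, so their maximizers converge; this gives continuity. Axiom B follows from (\ref{kkt}) with the function $g\circ T$. For Axiom M, choose $h$ on the spectator with $p_h=w$. The function $g(x)+h(j)$ produces the joint distribution $\int\Gamma(\beta g)\otimes\Gamma(\beta h)\,d\pi$. Its marginals are $p_g$ and $w$, and it satisfies (\ref{kkt}) on $C*w$.

\medskip
\emph{Step 2: Normals.} Now let $U$ obey Axioms A, B and M. For positive $p\ne q$, call $g$ \emph{normal} at $p$ if $g\cdot v<0$ for all $v\in I(p)$. The normals at $p$ form a convex set. Lemma 1 has three consequences.
\begin{itemize}
\item If $g$ is normal at $p$ and $y(a)<y(b)$, then $g(a)<g(b)$.
\item If $g_n$ is normal at $p_n\to p$ and $g_n$ tends to a non-constant $g$, then $g$ is normal at $p$. This follows from openness.
\item If $U(q,C)=p$, some normal at $p$ satisfies $g\cdot(p'-p)\ge0$ for all $p'\in C$. To find it, separate the open convex cone $I(p)$ from $C-p$.
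\end{itemize}

Axiom M adds a \emph{restriction property}. Let the prior be $q\otimes r$, and let $P$ be positive with marginals $p\ne q$ and $w$. If $g(x)+h(j)$ is normal at $P$, then $g$ is normal at $p$. Indeed, let $v\in I(p)$ and $C=[p,p+tv]$, so that $U(q,C)=p+t'v$ with $t'>0$. The posterior $P'$ for $C*w$ has marginals $p+t'v$ and $w$. Since $P\in C*w$, the direction $P'-P$ is improving at $P$. Pairing it with the normal gives $t'g\cdot v<0$.

\medskip
\emph{Step 3: Many copies.} Fix $q$ and a positive $p\ne q$. Add a reference coin $z\in\{0,1\}$ with prior $r=(\frac12,\frac12)$ and prescribed posterior $w=(\frac13,\frac23)$. Put $Q=q\otimes r$. Take $n$ copies $s_k=(x_k,z_k)$, with prior $Q^{\otimes n}$. Let $C_n$ be the constraint that each $x_k$ has law $p$ and each $z_k$ has law $w$. Let $J_n$ be the posterior and $Y_n=J_n/Q^{\otimes n}$.

By Axiom B, $J_n$ is exchangeable. By Axiom M, applied twice, its marginal on $n-1$ copies is $J_{n-1}$. De Finetti's theorem states that a consistent exchangeable family on a finite set is a mixture of product distributions, with a unique mixing law. So there is a random distribution $\nu$ on $X\times\{0,1\}$ with $J_n=\mathbb E\,\nu^{\otimes n}$ for all $n$.

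We claim that there is a non-constant $\gamma_n(x,z)=g_n(x)+h_n(z)$ such that $G(s)=\sum_k\gamma_n(s_k)$ satisfies
\begin{equation}
Y_n(s)<Y_n(s')\ \Longrightarrow\ G(s)\le G(s'), \label{mono}
\end{equation}
and such that $G$ is normal at $J_n$ if $J_n$ is positive.

Since $J_n$ might have zeros, apply Step 2 to the constraints $(1-\epsilon)C_n+\epsilon Q^{\otimes n}$. Normalize the resulting normals to have sum zero and norm one, and let $f$ be a limit point as $\epsilon\to0$. By continuity of $U$, the function $f$ has property (\ref{mono}), and $J_n$ minimizes $f\cdot P$ on $C_n$. If $J_n$ is positive, $f$ is normal there. Moreover $f\cdot(J_n-Q^{\otimes n})>0$, because it is the covariance of the non-constant, similarly ordered functions $f$ and $Y_n$.

Linear programming duality gives a function $G\le f$ that is a sum of functions of the single variables $x_k,z_k$ and equals $f$ on the support of $J_n$. If $Y_n(s)<Y_n(s')$, then $s'$ is in the support, so $G(s)\le f(s)\le f(s')=G(s')$. Also $G\cdot(J_n-Q^{\otimes n})>0$, and $G=f$ if $J_n$ is positive. Averaging $G$ over permutations of the copies preserves (\ref{mono}), the strict inequality and normality. This proves the claim.

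\medskip
\emph{Step 4: The mixture consists of Gibbs distributions.} Normalize the $\gamma_n$ as above and pass to a subsequence converging to a non-constant $\gamma(x,z)=g(x)+h(z)$. Put $\xi=\nu/Q$. For a word $s=(s_1,\dots,s_m)$ write $\gamma(s)=\sum_k\gamma(s_k)$ and $\xi(s)=\prod_k\xi(s_k)$.

Let $s,s'$ be words of equal length with $\gamma(s)<\gamma(s')$, and let $t$ be any word. For large $n$ in the subsequence, (\ref{mono}) gives $Y_n(stt')\le Y_n(s'tt')$ for every completion $t'$ to length $n$. Averaging over $t'$ with the prior yields
\[
\mathbb E\big[\xi(t)\,(\xi(s')-\xi(s))\big]\ge0 .
\]
By Bernstein's approximation theorem, every non-negative continuous function of $\nu$ is a uniform limit of non-negative combinations of the monomials $\xi(t)$. There are only countably many words. So almost surely, for all words of equal length,
\begin{equation}
\gamma(s)<\gamma(s')\ \Longrightarrow\ \xi(s)\le\xi(s'). \label{as}
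\end{equation}

Fix a $\nu$ with this property, and let $s_+$ be a state maximizing $\gamma$. Suppose $\xi(s_0)>0$ for some state with $\gamma(s_0)<\gamma(s_+)$. For any state $s$, compare $N+1$ copies of $s_0$ with $N$ copies of $s_+$ followed by $s$. For large $N$ this gives $\xi(s)>0$. Then (\ref{as}) says that $k\cdot\gamma>0$ implies $k\cdot\log\xi\ge0$ for all integer vectors $k$ of sum zero, and hence for all real ones. So $\log\xi=\beta\gamma+\text{const}$ with $\beta\ge0$. Thus almost surely either
\[
\nu=\Gamma(\beta g)\otimes\Gamma(\beta h)\quad\text{with }0\le\beta<\infty,
\]
or $\nu$ is carried by the maximizers of $\gamma$. In the latter case we set $\beta=\infty$.

One of $g,h$ is non-constant, while the marginals $p,w$ of $\mathbb E\nu$ are positive. So $\beta<\infty$ with positive probability, and every $J_n$ is positive. By Step 3 and the restriction property, each $\gamma_n$ is normal at $J_1$, and hence so is $\gamma$. Restricting once more, $g$ is normal at $p$ and $h$ is normal at $w$. In particular $h(1)>h(0)$, and we may rescale and shift so that $h(z)=z$.

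\medskip
\emph{Step 5: One measure serves all systems.} Given $\beta$, the coin now shows $1$ with probability $1/(1+e^{-\beta})$. By Axiom M the joint law of the coins is their posterior in the absence of the $x_k$. Hence the law $\pi$ of $\beta$ on $[0,\infty]$ does not depend on $X$, $q$ or $p$. Every positive $p\ne q$ therefore has a normal $g$ with
\[
p=\int_{[0,\infty)}\Gamma(\beta g)\,d\pi+\pi(\{\infty\})\,p_\infty,
\]
where $p_\infty$ is carried by the maximizers of $g$.

This gives $p\ge\pi(\{0\})q$ for all such $p$, so $\pi(\{0\})=0$. For the uniform prior on two states it gives $\max p\ge\frac12+\frac12\pi(\{\infty\})$ for all such $p$, so $\pi(\{\infty\})=0$. Thus $\pi$ lives on $(0,\infty)$, and the function $g$ with $p=p_g$ is normal at $p$.

If $q\in C$, both $U$ and $U^\pi$ select $q$. Otherwise let $p_g=U^\pi(q,C)$. By (\ref{kkt}) no direction from $p_g$ into $C$ is improving for $U$. Lemma 1(a) gives $U(q,C)=p_g$.

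Finally, under any rule $U^\pi$ the posterior for $n$ reference coins is produced by the function $\lambda\sum_k z_k$, where $\lambda>0$ is fixed by $w$ and does not depend on $n$. By de Finetti's theorem the rule determines the law of $\lambda\beta$. Conversely, rescaling $\beta$ only rescales $g$. \hfill$\square$

\subsection{Consistency in both senses}

\noindent\textbf{Theorem 3.} \emph{The only rule that obeys Axioms A, B, K and M is the ME rule, which maximizes $-\sum_x p\log(p/q)$.}

\subsubsection*{Proof}

ME obeys the axioms, since it is $U_\mu$ with $\mu$ concentrated at $0$ and $U^\pi$ with $\pi$ concentrated at $1$. For the converse, by Theorem 2 it suffices to show that $\pi$ is a point mass if $U^\pi$ obeys Axiom K. Let $H$ be the reciprocal of the quantile function of $\pi$. It is positive and non-increasing on $(0,1)$. We must show that it is constant.

First we compute a limit. Take states $0,\dots,m$, a fixed positive $p$, numbers $a_0<\dots<a_m$, and the prior $q\propto p\,e^{-La}$. Write $p=p_g$ and $F_x=p(0)+\dots+p(x-1)$. We claim that, as $L\to\infty$,
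\begin{equation}
\frac{g(x)-g(x-1)}{L}\ \longrightarrow\ (a_x-a_{x-1})\,H(F_x) \label{slope}
\end{equation}
whenever $H$ is continuous at $F_x$.

We have $y(x)=\Lambda(g(x))$, where $\Lambda(t)=\int e^{\beta t}(\sum qe^{\beta g})^{-1}d\pi$ is increasing and log-convex on $t\le\max g$. Therefore the slopes $\tau_x=L(a_x-a_{x-1})/(g(x)-g(x-1))$ are positive and non-decreasing in $x$. Furthermore,
\[
\frac{\Gamma(\beta g)(x)}{\Gamma(\beta g)(x-1)}=\frac{p(x)}{p(x-1)}\exp\Big[L(a_x-a_{x-1})\Big(\frac{\beta}{\tau_x}-1\Big)\Big].
\]
Suppose $\tau_x\to\tau\in[0,\infty]$ along a subsequence. By monotonicity of the slopes, the mass that $\Gamma(\beta g)$ gives to $\{0,\dots,x-1\}$ tends to $1$ for $\beta<\tau$ and to $0$ for $\beta>\tau$. Integrating gives $\pi(\beta<\tau)\le F_x\le\pi(\beta\le\tau)$. So $\tau=1/H(F_x)$, which proves (\ref{slope}).

Now take $p=(u,v-u,1-v)$ with $0<u<v<1$, and $a=(0,d,d+d')$ with $d,d'>1$. Add a spectator with $w=(\frac12,\frac12)$ and $r\propto(1,e^{-L})$. Write $p=p_g$ and $p\otimes w=p_G$. By (\ref{kkt}), the improving directions at these points are those on which $g$, respectively $G$, is negative. Axiom K therefore makes $\bar g(x)=\frac12G(x,0)+\frac12G(x,1)$ a positive multiple of $g$, up to a constant.

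The joint system is again of the form treated in (\ref{slope}). Its levels are $0,1,d,d+1,d+d',d+d'+1$, and its cumulative probabilities are $\frac u2,u,\frac{u+v}2,v,\frac{1+v}2$. Suppose $H$ is continuous at these five points. The two increments of $g/L$ tend to $dH(u)$ and $d'H(v)$. Those of $\bar g/L$ tend to $dH(u)+A$ and $d'H(v)+A'$, where
\[
A=\tfrac12H(\tfrac u2)+\tfrac12H(\tfrac{u+v}2)-H(u),\qquad A'=\tfrac12H(\tfrac{u+v}2)+\tfrac12H(\tfrac{1+v}2)-H(v).
\]
Proportionality requires $A/(dH(u))=A'/(d'H(v))$ for all $d,d'>1$. Hence $A=0$.

For all but countably many $u$, it follows that $H(\frac{u+v}2)$ has one and the same value for all but countably many $v\in(u,1)$. Being monotone, $H$ is constant on $(u,\frac{1+u}2)$. These intervals form an open cover of $(0,1)$, so $H$ is constant. \hfill$\square$

\medskip
Jizba and Korbel \cite{JK26} observe that $\eta=1$ is marginally consistent as long as the solutions stay in the interior, and they find a numerical violation at $\eta=1/2$. Theorem 3 shows that every $\eta\ne0$, and every other admissible mixture, violates marginal consistency on some constraint. Their thermal examples use different indices for the parts and for the whole, so they are not instances of one rule obeying Axiom K.

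\section{Locality and Bayes updating}

\subsection{What locality adds}

Locality can be read weakly: information that does not resolve a domain $\Omega$ leaves the probabilities conditional on $\Omega$ unchanged. Every rule of Theorems 1 and 2 has this property, as the verifications of Axiom B show. This reading therefore does not imply that the entropy is a sum over states.

The sum form expresses a stronger property, which is Csisz\'ar's locality \cite{Csiszar} for a fixed prior. Suppose a constraint prescribes positive values for all $p(x)$ outside $\Omega$, and otherwise involves only the probabilities inside $\Omega$. Call a rule \emph{local} if its posterior on $\Omega$ is unchanged when the prescribed values are replaced by other positive values with the same total.

\medskip
\noindent\textbf{Corollary.} \emph{A local rule obeys Axioms A, B and K if and only if it maximizes either an $\eta$-entropy with $\eta\in\mathbb R$, or}
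\begin{equation}
-\lambda\sum_x p\log\frac pq-(1-\lambda)\sum_x q\log\frac qp\qquad\text{for some }0<\lambda<1. \label{sym}
\end{equation}

The family (\ref{sym}) has the form $\sum q\,\Phi(p/q)$ and is additive over products, so it satisfies the axioms of \cite{CG}. It is absent from their list because, in their Section 3.1, the multiplier $\alpha_2$ is treated as independent of $x_1$, which it need not be. For smooth functionals that are assumed additive in some monotone scale, the same two families were found by Gorban, Gorban and Judge \cite{GGJ}.

\subsubsection*{Proof}

The listed rules are the $U_\mu$ with $\mu$ a point mass in $\mathbb R$ or carried by $\{-1,0\}$. They maximize sums over states, so they are local.

Conversely let $U_\mu$ be local. By (\ref{half}), a generic $p$ is selected from a short segment $[p-tv,p+tv]$ exactly when $\ell_p(v)=0$. So if generic $p$ and $\tilde p$ agree on $\Omega$, then $\ell_p$ and $\ell_{\tilde p}$ have the same kernel among directions supported in $\Omega$.

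Take states $0,\dots,9$, with $p$ uniform and $q(k)\propto e^{-k}$, and put $v_k=e_{k+1}-e_k$. Define a positive function and two measures on $\mathbb R$ by
\[
f(\eta)=\frac{y(0)^\eta(e^\eta-1)}{\eta Z(\eta)},\qquad d\rho=(1+|\eta|)f\,d\mu,\qquad d\sigma=\eta(\eta+1)f\,d\rho .
\]
By (\ref{phi}) the positive number $m_k=\ell_p(v_k)$ equals $\int e^{k\eta}d\rho$, with the extra terms $10\mu(\{-\infty\})$ for $k=0$ and $10\mu(\{\infty\})$ for $k=8$. Put $n_s=\int e^{s\eta}d\sigma$.

Let $1\le k\le7$, and let $v_i$ and $v_k$ have disjoint supports. The derivative of $\ell_p(v_i)$ as $p$ moves along $v_k$ is $-n_{i+k}$. Differentiation under the integral is justified because $fe^{k\eta}$ decays exponentially at both ends. Locality for $\Omega=\{i,i+1,i+2\}$ and the direction $m_iv_{i+1}-m_{i+1}v_i$ now gives
\begin{equation}
m_i\,n_{i+k+1}=m_{i+1}\,n_{i+k}\qquad\text{if }k,k+1\notin\Omega. \label{rec}
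\end{equation}
With $i=1$ and $\theta=m_2/m_1$ we obtain $n_{s+1}=\theta n_s$ for $s=5,\dots,8$. Hence
\[
\int e^{5\eta}(e^\eta-\theta)^2(e^\eta-1)(e^\eta-e^{-1})\,d\sigma=0 .
\]
The last two factors times $\eta(\eta+1)$ are positive except at $0$ and $-1$, where $\sigma$ has no mass. So $\sigma$ is carried by the point $\log\theta$.

Suppose $\sigma\ne0$. Then all $n_s$ are nonzero, and (\ref{rec}) with $k=1$ or $k=7$ gives $m_{i+1}=\theta m_i$ for $0\le i\le7$. Thus $\int e^\eta(e^\eta-\theta)^2d\rho=0$, and $\rho$ is a point mass at $\log\theta$. The cases $i=0$ and $i=7$ exclude atoms at infinity.

Suppose $\sigma=0$. Then the restriction of $\mu$ to $\mathbb R$ is carried by $\{-1,0\}$, where $Z=1$ for every distribution. Take $\Omega=\{0,1,2,9\}$. Redistribute the outside mass to obtain a generic $\tilde p$ with $\tilde p(8)$ near $1/2$ and $\tilde p(3)$ near $0$. Both extreme ratios now lie outside $\Omega$. On directions supported in $\Omega$ the functionals $\ell_p$ and $\ell_{\tilde p}$ are proportional. They agree and are nonzero at $v_1$, so they are equal. Their differences at $v_0$ and at $e_9-e_2$ are $10\mu(\{-\infty\})$ and $10\mu(\{\infty\})$, which must therefore vanish. \hfill$\square$

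\subsection{Bayes' rule does not discriminate}

Let the prior be $q(x,\theta)$, and constrain the marginal of $x$ to be a positive distribution $P_D$. Fix a state $(x,\theta)$. Merge all other states with the same $x$ into one, and merge the states belonging to each $x'\neq x$ into one. By Axiom B and the computation in Lemma 1(d), the posterior probability of $(x,\theta)$ is $P_D(x)\,q(\theta|x)$. This is Jeffrey's rule, and Bayes' rule is its limit as $P_D$ concentrates on the observed value. The compatibility with Bayes updating established for ME in \cite{CG} is thus shared by every rule considered here.

\section{Conclusions}

For a coherent, continuous and coordinate invariant rule, the existence of an entropy need not be postulated. It follows from either of two consistency requirements for independent systems. Known independence allows exactly the admissible mixtures of R\'enyi entropies. Marginal consistency allows exactly the entropies of superstatistics. Both classes are infinite-dimensional, so neither requirement can be omitted, and together they leave only the logarithmic entropy. The value $\eta=0$ and the factorization of the joint posterior are consequences of consistency.

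The theorems concern finite sample spaces, and they apply to a continuum through constraints on the cells of finite partitions. The proofs use inequality constraints and the continuity of the rule. We have not determined what happens when either is given up.

\end{document}
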